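# On the Approximability of Out-of-distribution Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang, Li, Liu, Han and Lu (2024) showed that out-of-distribution (OOD) detection is usually not learnable under AUC, even when the in-distribution and OOD supports are disjoint. We ask how close to the best ranking function of a class one can come without OOD data. We answer this exactly, for every class, in both their total space and their separate space. An asymptotic guarantee $1-\mathrm{AUC}\le c\,(1-\mathrm{AUC}^*)+\gamma$ is attainable if and only if $c/\kappa+2\gamma\ge1$, where $\kappa$ is a combinatorial index of the class and the space. Hence the optimal approximation factor is $\kappa$, and the optimal excess AUC loss is $(\kappa-1)/(2\kappa)$. For classes without ties, a finite $\kappa$ is an integer and the guarantee is reached at rate $1/n$. In general, the finite values of $\kappa$ are exactly the finite sums of harmonic means of two positive integers. For the standard neural-network classes on an infinite feature space, $\kappa=\infty$, and no algorithm has a better guarantee than a constant score.

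## 1 Introduction

An OOD detector is trained on in-distribution (ID) data and tested against a distribution that it has never seen. Fang et al. (2024) call this task learnable under AUC if some algorithm approaches the best AUC in a ranking function space $\mathcal R$, uniformly over a space of domains. They show that learnability forces a *linear condition*. This condition fails in the total space once two members of $\mathcal R$ order a pair of points oppositely. It also fails for many classes in the separate space, where ID and OOD supports are disjoint.

These theorems give the same verdict on a pair of conflicting scores as on a deep network. They do not say how much AUC is lost, or whether a detector outside $\mathcal R$ could avoid the loss. We therefore ask:

> *Given a ranking function space, what is the best approximation to its optimal AUC that can be guaranteed from ID data alone? Which values can this guarantee take?*

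**Main Results.** We define a *separation index* $\kappa$ for each of the two spaces. It records which graphs can be drawn with the disagreements among members of $\mathcal R$. Theorems 1 and 2 show that $\kappa$ determines the whole trade-off between multiplicative and additive error, with no structural assumption on $\mathcal R$. For classes without ties, Theorem 3 gives rates of order $1/n$, and it locates the minimax excess loss in the total space to within $1/(2n+2)$ for every sample size $n$. Theorem 4 lists all possible values of $\kappa$. Theorem 5 shows that, for classes without ties on a finite feature space, requiring the output to lie in $\mathcal R$ either preserves the optimal factor or makes it infinite.

**Implications and Impacts of Theory.** (i) Not knowing which of $k$ scores suits the test distribution costs a factor of at most $k$, and in general no way of combining the scores does better. (ii) The optimal excess loss is always rational. Its smallest possible values are

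$$0,\ \tfrac18,\ \tfrac16,\ \tfrac3{16},\ \tfrac15,\ \dots\ \to\ \tfrac14,\ \tfrac27,\ \tfrac7{24},\ \dots$$

Thus any guarantee below $1/8$ can be improved to $0$. (iii) The known impossibility for neural networks is as strong as it could be, and it persists when the learner may use an arbitrary larger model.

## 2 Learning Setups

### 2.1 Problem Setting and Concepts

Let $\mathcal X\subset\mathbb R^d$, and let $\mathcal R$ be a nonempty set of measurable functions $\mathcal X\to\mathbb R$. High values indicate ID data. AUC depends only on the ID marginal $P$ and the OOD marginal $Q$, so we write a domain as $(P,Q)$. Our algorithms ignore ID labels, and our lower bounds use a constant label.

**Domain Spaces.** The total space $\mathscr D^{\rm all}$ contains all domains. The separate space $\mathscr D^{\rm sep}$ contains those with $\operatorname{supp}P\cap\operatorname{supp}Q=\emptyset$. Whenever we discuss $\mathscr D^{\rm sep}$ we take $\mathcal X$ infinite, since otherwise the indicator of the sample has AUC tending to $1$.

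**Loss and Depth.** Put

$$\ell_r(x,y)=\mathbf 1_{r(x)>r(y)}+\tfrac12\mathbf 1_{r(x)=r(y)},\qquad L(r;P,Q)=\mathbb E_{x\sim Q,\,y\sim P}\,\ell_r(x,y).$$

Then $L=1-\mathrm{AUC}$. Since $\ell_r(x,y)+\ell_r(y,x)=1$, every function $r$ satisfies

$$L(r;P,P)=\tfrac12.\tag{1}$$

Let $L^*(P,Q)=\inf_{r\in\mathcal R}L(r;P,Q)$. The *depth* of a point is $d_P(x)=L^*(P,\delta_x)$.

**Lower Sets.** A set $B$ is a *lower set* of $r$ if $x\in B$ and $r(y)\le r(x)$ imply $y\in B$. We write $\mathcal U$ for the family of all unions of lower sets of members of $\mathcal R$. We call $\mathcal R$ *tie-free* if its members are injective.

In the upper bounds we make the usual assumption that infima over $\mathcal R$ and suprema over $\mathcal U$ are measurable. This holds for countable $\mathcal R$ and for the examples with finite index in Section 6.

### 2.2 Approximate Learnability under AUC

An algorithm maps a sample $S=(X_1,\dots,X_n)$ to a possibly random measurable function. It is *proper* if its output always lies in $\mathcal R$.

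**Definition 1.** Let $c,\gamma\ge0$. OOD detection is **$(c,\gamma)$-learnable** in $\mathscr D$ for $\mathcal R$ if there are an algorithm $\mathbf A$ and a sequence $\epsilon_n\to0$ such that

$$\mathbb E_{S\sim P^n}L(\mathbf A(S);P,Q)\le c\,L^*(P,Q)+\gamma+\epsilon_n\qquad\text{for all }(P,Q)\in\mathscr D.$$

The *optimal factor* is the least such $c$ when $\gamma=0$. The *optimal gap* is the least such $\gamma$ when $c=1$.

The notion of Fang et al. is $(1,0)$-learnability by a proper algorithm.

## 3 The Separation Index

For a graph $G$ on $[k]$, let $M_G=I+\frac12\mathrm{Adj}(G)$, and define $\kappa(G)$ by

$$\frac1{\kappa(G)}=\min\Big\{p^\top M_Gp:\ p\ge0,\ \sum_ip_i=1\Big\}.$$

The edgeless graph has value $k$, and the complete graph has value $2k/(k+1)$. By the Cauchy–Schwarz inequality, $\kappa(G)$ is additive over disjoint unions.

**Definition 2 (Separation Index).** The space $\mathcal R$ **$m$-realizes** $G$ if there are disjoint sets $A_1,\dots,A_k\subset\mathcal X$ of size $m$, and a function $r_x\in\mathcal R$ for each of their points, such that

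$$\ell_{r_x}(x,y)+\ell_{r_y}(y,x)\le M_G(i,j)\qquad\text{for all }i,j\in[k],\ x\in A_i,\ y\in A_j.\tag{2}$$

The index $\kappa_{\rm all}$ is the supremum of $\kappa(G)$ over graphs that are $1$-realized. The index $\kappa_{\rm sep}$ is the supremum over graphs that are $m$-realized for every $m$.

A non-edge requires that $r_x$ put $x$ strictly below $y$ and that $r_y$ put $y$ strictly below $x$. An edge allows one of these two comparisons to be a tie. Both indices are at least $1$, and we set $1/\infty=0$.

Let $s=s(\mathcal R)$ be the supremum of all $k$ for which there are $x_1,\dots,x_k\in\mathcal X$ and $r_1,\dots,r_k\in\mathcal R$ with

$$r_i(x_i)<r_i(x_j)\qquad\text{for all }j\ne i.\tag{3}$$

In the terminology of Fang et al. (2024, Assumption 2), condition (3) says that $\mathcal R$ is a *separate ranking function space* on these $k$ points.

**Proposition 1.**

1. *We have $\kappa_{\rm sep}\le\kappa_{\rm all}$ and $s\le\kappa_{\rm all}\le2s$. If $s=\infty$, then $\kappa_{\rm sep}=\infty$.*
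2. *If $\mathcal R$ is tie-free, then $\kappa_{\rm all}=s$, and $\kappa_{\rm sep}$ is an integer or $\infty$.*
3. *We have $1/\kappa_{\rm all}=\inf_P2\,\mathbb E_{x\sim P}\,d_P(x)$, where $P$ ranges over finitely supported distributions.*
4. *We have $\kappa_{\rm all}\le|\mathcal R|$.*

The linear condition of Fang et al. says that $L^*(P,\cdot)$ is affine. By (1), it would force $\mathbb E_Pd_P=\frac12$. Part 3 therefore identifies $\kappa_{\rm all}$ as the worst factor by which the linear condition fails when the OOD mixture equals $P$.

The two indices can differ. Two tie-free functions that disagree on exactly one pair of points have $\kappa_{\rm all}=2$ and $\kappa_{\rm sep}=1$.

## 4 An Impossibility Theorem for Approximate OOD Detection

From now on, $(\mathscr D,\kappa)$ stands for either $(\mathscr D^{\rm all},\kappa_{\rm all})$ or $(\mathscr D^{\rm sep},\kappa_{\rm sep})$.

**Theorem 1 (Impossibility Theorem).** *For every $c\ge0$, every sample size and every algorithm,*

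$$\sup_{(P,Q)\in\mathscr D}\big[\mathbb E\,L(\mathbf A(S);P,Q)-c\,L^*(P,Q)\big]\ \ge\ \frac12\Big(1-\frac c\kappa\Big).$$

In the total space, the hypothesis of Fang et al. is that $s\ge2$. Theorem 1 then gives a gap of at least $1/4$, even for improper algorithms. If two members of $\mathcal R$ merely induce different weak orders, then a single edge is realized, and the gap is at least $1/8$.

## 5 When Approximate OOD Detection Can Be Successful

### 5.1 A Necessary and Sufficient Condition

Our main theorem states that the lower bound is attained for every class.

**Theorem 2.** *For every ranking function space $\mathcal R$,*

> *OOD detection is $(c,\gamma)$-learnable in $\mathscr D$ for $\mathcal R$ **if and only if** $\ c/\kappa+2\gamma\ge1$.*

*In particular, the optimal factor is $\kappa$ and the optimal gap is $\frac12(1-1/\kappa)$. When $\kappa_{\rm all}<\infty$, the optimal factor in the total space is attained with $\epsilon_n=O(\sqrt{s/n})$. The equivalence also holds for deterministic algorithms.*

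The algorithm sorts points by empirical depth and merges adjacent depth levels at random. In the separate space it first moves frequently repeated sample points to the top. The main step there is to show that any diffuse distribution of small average depth contains a large realization of a fixed graph (Lemma 3).

### 5.2 Fast Rates without Ties

**Theorem 3.** *Let $\mathcal R$ be tie-free with $s<\infty$.*

1. *Some algorithm satisfies, on every domain,*
$$\mathbb E\,L(\mathbf A(S);P,Q)\le s\,L^*(P,Q)+\frac{s}{2(n+1)}.$$
*Moreover, for every $n$,*
$$\frac{s-1}{2s}\le\inf_{\mathbf A}\sup_{\mathscr D^{\rm all}}\big[\mathbb E\,L(\mathbf A(S);P,Q)-L^*(P,Q)\big]\le\frac{s-1}{2s}+\frac1{2(n+1)}.$$
2. *In the separate space, the factor $\kappa_{\rm sep}$ is attained with $\epsilon_n=O(1/n)$, where the constant depends on $\mathcal R$.*
3. *If $n\ge s\ge3$, every algorithm has expected loss at least $\frac{s-2}{2e(n+1)}$ on some domain with disjoint supports and $L^*=0$.*

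By part 3, for $s\ge3$ the order $s/n$ in part 1 cannot be improved, even by accepting a larger factor.

### 5.3 Which Values Occur

Let $H(a,b)=2ab/(a+b)$. Let $\Sigma$ be the set of nonempty finite sums of numbers $H(a,b)$ with $a,b$ positive integers.

**Theorem 4.** *For every $\mathcal R$, both indices lie in $\Sigma\cup\{\infty\}$. Conversely, for every $\kappa\in\Sigma$ and every infinite $\mathcal X$, some finite class of $\{0,1\}$-valued functions has $\kappa_{\rm all}=\kappa_{\rm sep}=\kappa$.*

The set $\Sigma$ is closed and well ordered. It begins $1,\frac43,\frac32,\frac85,\dots\to2,\frac73,\frac{12}5,\dots$, which gives the gaps listed in the introduction. For tie-free classes only the gaps $0,\frac14,\frac13,\frac38,\dots$ and $\frac12$ are possible.

## 6 Connecting Theory to Practice

**Proposition 2.** *The following values hold in both the total space and the separate space.*

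| Ranking function space | Optimal factor | Optimal gap |
|---|---|---|
| The $k$ coordinates on $\mathbb R^k$ | $k$ | $\frac12-\frac1{2k}$ |
| Affine functions on $\mathbb R$ | $2$ | $\frac14$ |
| Networks with one hidden ReLU unit on $\mathbb R$ | $4$ | $\frac38$ |
| Decision stumps $\mathbf 1_{\pm x_j>t}$ on $\mathbb R^d$ | $4d$ | $\frac12-\frac1{8d}$ |
| Affine functions on $\mathbb R^d$, $d\ge2$ | $\infty$ | $\frac12$ |
| Any separate ranking function space on an infinite $\mathcal X$ | $\infty$ | $\frac12$ |

The first row models a library of $k$ scores whose joint values are unrestricted. The last row covers the fully-connected networks, and their softmax, temperature-scaled and energy scores, that Fang et al. (2024, Propositions 1 and 2) prove to be separate. It needs no bound on the VC dimension. These network classes contain a constant function, so their gap is exactly $\frac12$ for proper algorithms too.

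## 7 Discussion

**Proper Algorithms.** The total-space algorithm outputs a nondecreasing function of the empirical depth. It is therefore proper if $\mathcal R$ is closed under nondecreasing transformations and pointwise infima. For tie-free classes on a finite feature space there is a complete answer. Call $\mathcal R$ *order-closed* if every injective function whose lower sets all lie in $\mathcal U$ orders $\mathcal X$ as some member of $\mathcal R$ does. Equivalently, the orders in $\mathcal R$ are the basic words of an antimatroid (Korte et al., 1991).

**Theorem 5.** *Let $\mathcal X$ be finite and $\mathcal R$ tie-free. In the total space, the optimal factor among proper algorithms is $s$ if $\mathcal R$ is order-closed, and is infinite otherwise.*

**Comparison with Risk.** There is no such hierarchy for risk in the total space. Take one ID class, the zero-one loss, and two hypotheses that differ at $x$. For $P=Q=\delta_x$, the optimal ID risk and the optimal OOD risk are both zero, while the two risks of any detector sum to one. A guarantee for all class priors therefore needs $\gamma\ge\frac12$, whatever $c$ is, and a coin toss achieves this.

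## 8 Related Work

**OOD Detection Theory.** The framework is that of Fang et al. (2022, 2024). Garov and Chaudhuri (2025) show that, under risk, the separate space on $\mathbb R^d$ is unlearnable even with unrestricted hypotheses. Our separate-space lower bound also hides an OOD point in a hole of the ID distribution. These works decide whether the excess loss can vanish. To our knowledge, the optimal approximation to the AUC of a general class has not been determined before.

**Learning from Positive Examples.** Realizable improper learning from positive examples is governed by the one-centered star number (Hanneke, 2024), and Ben-David et al. (2026) characterize the proper case. Our $s$ is this star number for the upper level sets of $\mathcal R$. Lemma 1 is the covering argument behind the identity between the star number and the worst-case disagreement coefficient (Hanneke and Yang, 2015). The number $s$ decides whether $\kappa$ is finite, but it does not determine $\kappa$ in the separate space or in the presence of ties. Optimal approximation factors have been studied for density estimation (Bousquet et al., 2019) and for classification from positive and unlabeled data (Mansouri and Ben-David, 2025).

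**Depth and Multiple Testing.** The depth $d_P$ is a version of Tukey's (1975) depth and of the minimum p-value. Magesh et al. (2023) combine OOD scores by multiple testing. The exchangeability argument in Theorem 3 comes from conformal prediction (Vovk et al., 2005). Lemma 4 is a finite form of a known majorization principle (see Kleiner et al., 2021).

**Extremal Graph Theory.** The two indices parallel the theorems of Motzkin and Straus (1965) and of Erdős and Stone (1946). The number $2-2/\kappa(G)$ is the Lagrangian of a multigraph with multiplicities at most two. Brown, Erdős and Simonovits (1985) and Sidorenko (1993) analysed these numbers and showed that they are well ordered. Lemmas 2 and 5 belong to that theory, and we claim no novelty for them. The root-lattice representation in Lemma 5 is due to Cameron et al. (1976).

## 9 Conclusions and Future Works

In the total and separate spaces, one index determines how well OOD detection can be approximated under AUC. We have not determined the optimal rates for classes with ties, or the optimal gap of proper algorithms for general classes. We have also not considered running time.

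## Appendix A. Proof of Proposition 1

**Lemma 1.** *A finite set that is covered by lower sets of members of $\mathcal R$ is covered by at most $s$ of them. Moreover, $\mathrm{VC}(\mathcal U)\le s$.*

*Proof.* Suppose that $B_i$ is a lower set of $r_i$ and that $x_i\in B_i\setminus\bigcup_{j\ne i}B_j$ for each $i\in[k]$. Then (3) holds, so $k\le s$. A minimal subcover has such private points. So does a finite set shattered by $\mathcal U$, because each of its singletons is the trace of a single lower set. ∎

**Lemma 2.** *Let $N$ be a symmetric matrix with unit diagonal and entries in $\frac12\mathbb Z_{\ge0}$. Let $\lambda$ be the minimum of $p^\top Np$ over probability vectors. Then some principal submatrix of $N$ equals $M_G$ for a graph $G$ with $\kappa(G)=1/\lambda$. Moreover, $M_G$ is positive definite, and $M_Gp=\lambda\mathbf 1$ for some probability vector $p$.*

*Proof.* Clearly $\lambda>0$. Take a minimizer $p$ with minimal support, and restrict $N$ to that support. First-order optimality gives $Np=\lambda\mathbf 1$. For $z\ne0$ with $\sum_iz_i=0$, we get

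$$(p+tz)^\top N(p+tz)=\lambda+t^2z^\top Nz.$$

If $z^\top Nz\le0$, increasing $t$ until a coordinate vanishes contradicts the choice of $p$. Hence $z^\top Nz>0$. Taking $z=e_i-e_j$ gives $N(i,j)\in\{0,\frac12\}$ for $i\ne j$, so $N=M_G$ for a graph $G$. Finally, every vector can be written as $tp+z$ with $\sum_iz_i=0$, and its quadratic form is $t^2\lambda+z^\top Nz$. ∎

*Proof of Proposition 1.* (1) The first inequality is immediate. Condition (3) says that the edgeless graph on $k$ vertices is $1$-realized, so $s\le\kappa_{\rm all}$. It also follows that every realized graph has independence number $\alpha\le s$. The Motzkin–Straus theorem states that $\min_pp^\top(I+\mathrm{Adj}(G))p=1/\alpha$. Since $M_G\ge\frac12(I+\mathrm{Adj}(G))$ entrywise, $\kappa(G)\le2s$. If $s=\infty$, split $km$ points satisfying (3) into $k$ sets of size $m$. This $m$-realizes the edgeless graph on $k$ vertices, for all $k$ and $m$.

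(2) For $x\ne y$, the left side of (2) is an integer. Any $m$-realization of a graph is therefore an $m$-realization of the edgeless graph on the same vertices, whose value is at least as large.

(3) Given a finitely supported $P$ and functions $r_x\in\mathcal R$, put $N(x,y)=\ell_{r_x}(x,y)+\ell_{r_y}(y,x)$. Then

$$2\,\mathbb E_{x\sim P}L(r_x;P,\delta_x)=\sum_{x,y}P(x)P(y)N(x,y).\tag{4}$$

Placing optimal weights on a $1$-realization of $G$ gives $2\,\mathbb E_Pd_P\le1/\kappa(G)$. Conversely, given $P$, choose $r_x$ attaining $d_P(x)$. This is possible because the loss takes finitely many values. Lemma 2 yields a $1$-realized graph $G$ with $2\,\mathbb E_Pd_P\ge1/\kappa(G)$.

(4) We have $N(x,y)=1$ whenever $r_x=r_y$. By Cauchy–Schwarz, (4) is at least $1/|\mathcal R|$. ∎

## Appendix B. Proof of Theorem 1

Take an $m$-realization of a graph $G$ and a minimizer $p$ of $p^\top M_Gp$. Put $\mu=\sum_ip_i\,\mathrm{Unif}(A_i)$. By (1), (2) and (4),

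$$\mathbb E_{x\sim\mu}\mathbb E_{S\sim\mu^n}L(\mathbf A(S);\mu,\delta_x)=\frac12,\qquad\mathbb E_{x\sim\mu}L(r_x;\mu,\delta_x)\le\frac1{2\kappa(G)}.\tag{5}$$

In the total space, take $m=1$ and average over the domains $(\mu,\delta_x)$. The supremum in the theorem is at least $\frac12(1-c/\kappa(G))$.

In the separate space, take $m\ge2$ and let $P_x$ be $\mu$ conditioned on $\mathcal X\setminus\{x\}$. Then $(P_x,\delta_x)\in\mathscr D^{\rm sep}$, and the total variation distance between $P_x$ and $\mu$ is at most $1/m$. Using $P_x$ as the ID distribution changes the first quantity in (5) by at most $(n+1)/m$ and the second by at most $1/m$. Letting $m\to\infty$ gives the same bound.

In both cases, take the supremum over $G$. ∎

## Appendix C. Proof of Theorem 2

### C.1 Two Lemmas

**Lemma 3.** *Let $s<\infty$ and $c>\kappa_{\rm sep}$. There is $\theta>0$ such that $2\,\mathbb E_Pd_P\ge1/c$ for every finitely supported $P$ whose atoms are all at most $\theta$.*

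*Proof.* Fix a positive integer $h$ with $1/c+2/h<1/\kappa_{\rm sep}$. If the claim fails, there is a sequence of finitely supported distributions with $2\,\mathbb E_Pd_P<1/c$ whose largest atoms tend to zero.

**First**, we compress each such $P$ to a matrix of bounded size. For $x\in\operatorname{supp}P$, choose $r_x$ attaining $d_P(x)$. Split the support into at most $h$ bands, on each of which $d_P$ varies by at most $1/h$. Each band is covered by the lower sets $\{r_z\le r_z(z)\}$ of its own points $z$. By Lemma 1, at most $s$ of these suffice. So there is a set $Z$ of at most $sh$ representatives such that every support point $x$ has a representative $z=z(x)\in Z$ with

$$r_z(x)\le r_z(z),\qquad d_P(z)\le d_P(x)+1/h.\tag{6}$$

Partition the support into cells according to $z(x)$ and the vector $(\ell_{r_z}(z,x))_{z\in Z}$. There are at most $sh\,3^{sh}$ cells. Let $p_i$ be the mass of cell $i$ and let $z_i$ be its representative. The number $W(i,j)=\ell_{r_{z_i}}(z_i,y)$ is the same for all $y$ in cell $j$. By (6),

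$$W(i,i)\ge\tfrac12,\qquad\sum_{i,j}p_ip_jW(i,j)=\sum_ip_i\,d_P(z_i)\le\mathbb E_Pd_P+\frac1h.$$

Define $N(i,j)=W(i,j)+W(j,i)$ for $i\ne j$, and $N(i,i)=1$. Then $p^\top Np\le1/c+2/h$. For $x$ in cell $i$ and $y$ in cell $j$, we also have

$$\ell_{r_{z_i}}(x,y)+\ell_{r_{z_j}}(y,x)\le N(i,j).\tag{7}$$

For $i\ne j$ this follows from the first inequality in (6). For $i=j$ both sides equal $1$.

**Second**, we pass to a limit. Only finitely many matrices $N$ can arise. Along a subsequence, $N$ is constant and $p$ converges. Restrict $N$ to the cells with positive limiting mass. Lemma 2 gives a principal submatrix $M_G$ with

$$1/\kappa(G)\le1/c+2/h<1/\kappa_{\rm sep}.$$

The sizes of these cells tend to infinity, because the atoms tend to zero. By (7), $G$ is $m$-realized for every $m$. This contradicts the definition of $\kappa_{\rm sep}$. ∎

For the next lemma, let $\nu_1,\dots,\nu_k>0$ and $t_j=\sum_{i\le j}\nu_i$. For a partition $\pi$ of $[k]$ into intervals, put $m_\pi(i)=(t_{a-1}+t_b)/2$, where $\{a,\dots,b\}$ is the block containing $i$.

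**Lemma 4.** *Suppose that $u_1\le\dots\le u_k$ and that $\sum_{i\le j}\nu_iu_i\ge t_j^2/2$ for every $j$. Then there is a random interval partition $\pi$ with $\mathbb E\,m_\pi(i)\le u_i$ for every $i$.*

*Proof.* By the minimax theorem for finite games, it suffices to find, for each vector $\lambda\ge0$, a partition with $\sum_i\lambda_im_\pi(i)\le\sum_i\lambda_iu_i$.

Take the least concave majorant of the points $(t_j,\sum_{i\le j}\lambda_i)$, $0\le j\le k$. Cut $[k]$ wherever the majorant touches these points. Its slopes $\sigma_i$ on $[t_{i-1},t_i]$ are nonnegative, nonincreasing and constant on blocks. Also $\sum_{i\le j}\sigma_i\nu_i\ge\sum_{i\le j}\lambda_i$, with equality at the end of each block. Hence

$$\sum_i\lambda_im_\pi(i)=\sum_i\sigma_i\frac{t_i^2-t_{i-1}^2}2\le\sum_i\sigma_i\nu_iu_i\le\sum_i\lambda_iu_i.$$

Both inequalities follow by summation by parts. The first uses the hypothesis and the fact that $\sigma$ is nonnegative and nonincreasing. The second uses the comparison of partial sums and the monotonicity of $u$. ∎

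### C.2 Attaining the Factor $\kappa$

Suppose that $\kappa<\infty$. Then $s<\infty$ by Proposition 1. Let $P_n$ be the empirical distribution and let $\hat d=d_{P_n}$.

- In the total space, set $\eta=0$ and $F=\emptyset$.
- In the separate space, fix $\eta\in(0,1)$ and take $\theta$ from Lemma 3 with $c=\kappa+\eta$. Set $F=\{x:P_n(x)>\theta\eta\}$, so that $|F|\le1/(\theta\eta)$.

Let $v_1<\dots<v_k$ be the values of $\hat d$ on the sample points outside $F$. Let $\nu_i$ be the empirical mass of those points with value $v_i$. Put $u_i=(\kappa+\eta)v_i+\eta$.

**Step 1: Lemma 4 applies.** Fix $j$. If $t_j<\eta$, then $\sum_{i\le j}\nu_iu_i\ge\eta t_j\ge t_j^2/2$. Otherwise, let $P'$ be $P_n$ conditioned on $\{\hat d\le v_j\}\setminus F$. Since $P_n\ge t_jP'$, we have $\hat d\ge t_jd_{P'}$. In the separate space, the atoms of $P'$ are at most $\theta$. Proposition 1(3) in the total space, or Lemma 3 in the separate space, now gives

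$$\sum_{i\le j}\nu_iv_i\ge t_j^2\,\mathbb E_{P'}d_{P'}\ge\frac{t_j^2}{2(\kappa+\eta)},$$

which implies the required inequality.

**Step 2: the output.** Draw $\pi$ from Lemma 4 and number its blocks $1,2,\dots$ from left to right. For $x\notin F$, let $i(x)$ be the largest $i$ with $v_i\le\hat d(x)$, and let $f(x)$ be the number of the block containing $i(x)$. If there is no such $i$, let $f(x)=0$. Set $f=k+1$ on $F$, and output $f$.

For $x\notin F$, the loss $L(f;P_n,\delta_x)$ equals $m_\pi(i(x))$, or zero if $f(x)=0$. Since $\hat d\le1$,

$$\mathbb E_\pi L(f;P_n,\delta_x)\le\kappa\,\hat d(x)+2\eta.\tag{8}$$

**Step 3: generalization.** We have $L(f;P,\delta_x)=\frac12P(f<f(x))+\frac12P(f\le f(x))$. For $x\notin F$, both sets have the form $\{\hat d<v\}\setminus F$ with $v\in[0,\infty]$. Furthermore,

$$\{\hat d<v\}=\bigcup_{r\in\mathcal R}\{y:L(r;P_n,\delta_y)<v\}\in\mathcal U.$$

Replacing $P_n$ by $P$ on the left of (8) therefore costs at most

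$$\xi=\sup_{U\in\mathcal U}|P(U)-P_n(U)|+|F|\sup_y|P(\{y\})-P_n(\{y\})|.$$

For a class of sets of VC dimension at most $v$, the expected uniform deviation is at most $C\sqrt{v/n}$, where $C$ is universal (Devroye and Lugosi, 2001, Chapters 3–4). By Lemma 1, $\mathbb E\xi\le C\sqrt{s/n}$ in the total space. In the separate space there is an additional term $C/(\theta\eta\sqrt n)$.

In both spaces $Q(F)=0$ almost surely, because $F$ is either empty or contained in $\operatorname{supp}P$. Also $\mathbb E\,\hat d(x)\le L(r;P,\delta_x)$ for each fixed $r\in\mathcal R$. Integrating (8) over $Q$ and taking the infimum over $r$ gives

$$\mathbb E\,L(f;P,Q)\le\kappa L^*(P,Q)+2\eta+\mathbb E\xi.$$

This proves $(\kappa,0)$-learnability in the total space, at the stated rate. In the separate space, let $\eta\to0$ slowly enough with $n$.

### C.3 The Full Trade-off

Necessity follows from Theorem 1. Conversely, suppose that $c/\kappa+2\gamma\ge1$. Run the algorithm above with probability $\lambda=\min\{1,c/\kappa\}$, and otherwise output a constant function, whose loss is $\frac12$. The expected loss is at most $cL^*+(1-\lambda)/2+o(1)$, and $(1-\lambda)/2\le\gamma$. This includes $\kappa=\infty$, where $\lambda=0$.

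It remains to remove the randomness, which we do by von Neumann's method. Given a sample of size $n$, the algorithm chooses among at most $2^n$ outputs. Given $N$ examples, run it on the first $n=\lfloor\sqrt N\rfloor$ and pair up the rest. Each pair of distinct points supplies an independent fair bit through its lexicographic order. If there are at least $2n$ bits, use them to simulate the random choice to within total variation $2^{-n}$.

Otherwise, output $f=\mathbf 1_{\{X_1\}}$. Since $c+2\gamma\ge1$, every $r$ satisfies

$$\ell_f(x,X_1)=\tfrac12\mathbf 1_{x=X_1}\le c\,\ell_r(x,X_1)+\gamma.$$

So this output has expected loss at most $cL^*+\gamma+\rho$, where $\rho=\Pr(X_1\ne X_2)$. The pairs are independent of the first $n$ examples. The total additional error is thus at most

$$2^{-n}+\rho\,\Pr\big[\mathrm{Bin}(\lfloor(N-n)/2\rfloor,\rho)<2n\big],$$

which tends to zero uniformly in $\rho$. ∎

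## Appendix D. Proof of Theorem 3

**Proof of the First Result.** On $\mathcal X\times[0,1]$, write $(x,u)\prec_r(y,v)$ if $r(x)<r(y)$, or if $x=y$ and $u<v$.

Let $T$ be a finite set of such pairs. We claim that at most $st$ of its elements are among the first $t$ in some order $\prec_r$. Cover these elements minimally by such initial segments, belonging to $r_1,\dots,r_k$, and choose private points $(x_i,u_i)$. Then $(x_i,u_i)\prec_{r_i}(x_j,u_j)$ for all $j\ne i$. This rules out $x_i=x_j$, so (3) holds and $k\le s$. The claim follows.

Attach independent uniform marks to the sample, writing $Z_i=(X_i,U_i)$, and put

$$g(z)=\min_{r\in\mathcal R}\#\{i\le n:Z_i\prec_rz\}.$$

Draw a further independent uniform mark $V_x$ for each distinct sample point $x$. Output $f(x)=g(x,V_x)$. Off the sample, the mark does not affect $g$.

Fix $x\in\mathcal X$ and $r\in\mathcal R$, and let $Y\sim P$ be a test point. Give $x$ and $Y$ fresh independent marks, obtaining $z$ and $Z_{n+1}$. Then

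$$\mathbb E\,\ell_f(x,Y)=\mathbb E\,\ell_g(z,Z_{n+1}).$$

Indeed, the two comparisons have the same law when $Y\ne x$, and both have mean $\frac12$ when $Y=x$.

Let $M=\#\{i\le n+1:Z_i\prec_rz\}$. Then $g(z)\le M$ and $\mathbb EM=(n+1)L(r;P,\delta_x)$. Condition on $z$ and on the unordered set $T=\{Z_1,\dots,Z_{n+1}\}$. This fixes $M$ and makes $Z_{n+1}$ uniform on $T$. By the claim, the conditional probability satisfies

$$\Pr[g(Z_{n+1})<t]\le\frac{st}{n+1}.\tag{9}$$

Averaging (9) at $t=M$ and $t=M+1$ gives

$$\mathbb E\,\ell_f(x,Y)\le\frac{s\,(\mathbb EM+\frac12)}{n+1}=s\,L(r;P,\delta_x)+\frac s{2(n+1)}.$$

Integrate over $Q$ and take the infimum over $r$. For the minimax upper bound, output $f$ with probability $1/s$ and a constant otherwise. The lower bound is Theorem 1.

**Proof of the Second Result.** Let $k=\kappa_{\rm sep}$. Choose $m$ such that the edgeless graph on $k+1$ vertices is not $m$-realized.

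In a finite set $T\subset\mathcal X$, at most $kt+sm$ points are among the lowest $t$ for some $r$. To see this, cover them by at most $s$ such initial segments, using Lemma 1. If $k+1$ of the segments each had $m$ private points, those points would $m$-realize the excluded graph. So while more than $k$ segments remain, we can delete one and uncover fewer than $m$ points.

Output $f=n+1$ on the sample. Elsewhere, let $f(x)$ be the minimum over $r$ of the number of distinct sample points that $r$ puts below $x$. Fix $r$ and $x\notin\operatorname{supp}P$, and write $X_{n+1}=Y$. The loss at $x$ vanishes if $Y$ occurs in $S$. Given the multiset of all $n+1$ points, the count above yields

$$\Pr[Y\notin S,\ f(Y)<t]\le\frac{kt+sm}{n+1}.$$

Use this as before, with $M=\#\{i\le n+1:r(X_i)<r(x)\}$. The expected loss is at most $kL^*+(k/2+sm)/(n+1)$.

**Proof of the Third Result.** Take $x_1,\dots,x_s$ satisfying (3), and let $\beta=1/(n+1)$. For $i<s$, let $P_i$ give mass $\beta$ to each $x_j$ with $j<s$ and $j\ne i$, and the remaining mass to $x_s$. The domain $(P_i,\delta_{x_i})$ has disjoint supports and $L^*=0$.

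For distinct $i,j<s$, a sample that avoids $x_i$ and $x_j$ has the same probability under $P_i$ and $P_j$. Such samples have total probability $(1-\beta)^n\ge1/e$. Hence

$$\mathbb E_{S\sim P_i^n}\ell_{\mathbf A(S)}(x_i,x_j)+\mathbb E_{S\sim P_j^n}\ell_{\mathbf A(S)}(x_j,x_i)\ge1/e.$$

The $s-1$ expected losses therefore sum to at least $\binom{s-1}2\beta/e$, which proves the claim. ∎

## Appendix E. Proof of Theorem 4

We use Witt's classification and the standard tables of glue vectors (Conway and Sloane, 1999, Chapter 4). A positive definite integral lattice generated by vectors of squared length $2$ is an orthogonal sum of the lattices below. The second row lists the minimal squared lengths in the nonzero cosets of each lattice in its dual.

| $A_n$ | $D_n$ $(n\ge4)$ | $E_6$ | $E_7$ | $E_8$ |
|---|---|---|---|---|
| $\frac{i(n+1-i)}{n+1}$, $1\le i\le n$ | $1$, $\frac n4$ | $\frac43$ | $\frac32$ | none |

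**Lemma 5.** *For every graph $G$, we have $\kappa(G)\in\Sigma$.*

*Proof.* Write $\kappa=\kappa(G)$. By Lemma 2, we may assume that $M_G$ is positive definite and that $M_Gp=\mathbf 1/\kappa$ for a probability vector $p$. Choose vectors $v_i$ with Gram matrix $2M_G$. They generate an even lattice $\Lambda$ of the kind above.

Put $w=\frac\kappa2\sum_ip_iv_i$. Then $\langle w,v_i\rangle=1$ for every $i$. Thus $w$ lies in the dual lattice, and $2|w|^2=\kappa$.

Decompose $w$ along the irreducible summands of $\Lambda$. In an even lattice, squared lengths within one coset of the dual differ by even integers. So $\kappa$ is a sum of doubled table entries and a nonnegative integer. The doubled entries for $A_n$ are $H(i,n+1-i)$. All other terms are sums of $1=H(1,1)$, $\frac43=H(1,2)$ and $\frac32=H(1,3)$. ∎

**First**, we show that the indices lie in $\Sigma\cup\{\infty\}$. Since $H(a,b)\ge\min\{a,b\}\ge1$, a bounded sequence in $\Sigma$ has boundedly many summands. Pass to a subsequence in which their number is fixed and each parameter is either constant or increasing to infinity. In each summand at most one parameter diverges. Now $H$ is increasing in both arguments, and $H(a,b)\to2a$ as $b\to\infty$. The subsequence is therefore nondecreasing, and its limit is in $\Sigma$. Hence $\Sigma$ is closed and well ordered, and Lemma 5 gives the claim.

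**Second**, we construct a poset whose comparability graph has value $H(a,b)$. Divide $[0,1]$ into $a$ equal intervals, called rows, and also into $b$ equal intervals, called columns. The elements of the poset are the nondegenerate intervals of the common refinement. Put $z\prec z'$ if they share a row and $z$ is on the left, or if they share a column and $z$ is on the right.

Two elements never share both a row and a column. Every endpoint of an element is a row or column boundary, so a chain $z\prec z'\prec z''$ cannot use one relation of each type. Hence $\prec$ is a partial order. Its comparability graph $G$ satisfies

$$2p^\top M_Gp=\sum_{\text{rows}}p(\text{row})^2+\sum_{\text{columns}}p(\text{column})^2\ge\frac1a+\frac1b,$$

with equality when $p$ is length. So $\kappa(G)=H(a,b)$. Disjoint unions of these posets give every value in $\Sigma$.

**Third**, we turn such a poset into a class. Partition $\mathcal X$ into infinite measurable cells indexed by the poset. Let $r_z$ be $0$ on the cells $z'\preceq z$ and $1$ elsewhere, and let $\mathcal R=\{r_z\}$. Assigning $r_z$ to the points of cell $z$ shows that $G$ is $m$-realized for every $m$.

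Conversely, every $r\in\mathcal R$ preserves the order. So $\ell_r(x,y)\ge\frac12$ whenever the cell of $y$ precedes or equals that of $x$. If $p$ is the vector of cell masses of $P$, this gives $2\,\mathbb E_Pd_P\ge p^\top M_Gp$. By Proposition 1, $\kappa(G)\le\kappa_{\rm sep}\le\kappa_{\rm all}\le\kappa(G)$. ∎

## Appendix F. Proofs of Proposition 2 and Theorem 5

### F.1 Proof of Proposition 2

By Theorem 2, it suffices to bound $\kappa_{\rm sep}$ from below and $\kappa_{\rm all}$ from above.

*Coordinates.* Take $A_j$ on the negative $j$-th axis, with the $j$-th coordinate as its ranking function. This $m$-realizes the edgeless graph on $k$ vertices. Proposition 1(4) gives the upper bound.

*Affine functions on $\mathbb R$.* The two half-axes give the lower bound $2$. The losses of $x$ and $-x$ sum to one, so constant functions do not change the depth. Parts 3 and 4 of Proposition 1 give the upper bound.

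*Stumps, and one ReLU unit with $d=1$.* Each function is nondecreasing in one of the $2d$ signed coordinates. Two functions of the same type cannot order a pair oppositely. Hence $s\le2d$ and $\kappa_{\rm all}\le4d$.

For the lower bound, fix $b$. For each signed basis vector $e$ and each $i\in[b]$, choose $m$ points $A_{e,i}\subset\{-te:i\le t<i+1\}$. Assign them the function $\mathbf 1_{\langle e,\cdot\rangle>-i}$, or $\max\{\langle e,\cdot\rangle+i,0\}$ in the ReLU case. It vanishes on $A_{e,j}$ for $j\ge i$ and is positive on all other blocks. This $m$-realizes $2d$ disjoint complete graphs on $b$ vertices, of total value $4db/(b+1)$. Let $b\to\infty$.

*The last two rows.* Here $s=\infty$. For affine functions, take points on a circle. For a separate ranking function space, take any distinct points. ∎

### F.2 Proof of Theorem 5

**First**, suppose that a proper algorithm attains a finite factor $c$. Let $f$ be injective with all lower sets in $\mathcal U$. List $\mathcal X$ as $y_1,\dots,y_N$ in decreasing order of $f$, and let $P(y_j)$ be proportional to $\beta^j$, where $0<\beta<1$.

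Since $\{y_j,\dots,y_N\}\in\mathcal U$, some member of $\mathcal R$ puts $y_j$ below $y_1,\dots,y_{j-1}$. Thus $d_P(y_j)\le NP(y_j)$. For $j\ge2$, the guarantee on $(P,\delta_{y_j})$ gives

$$\Pr\big[\mathbf A(S)(y_j)>\mathbf A(S)(y_{j-1})\big]\le cN\beta+\epsilon_n/P(y_{j-1}).$$

Choose $\beta$ with $cN^2\beta<\frac12$, and then take $n$ large. With positive probability none of these inversions occurs, so the output orders $\mathcal X$ as $f$ does. Hence $\mathcal R$ is order-closed.

**Second**, suppose that $\mathcal R$ is order-closed. Let $f$ be the output in the first part of Appendix D. If $r$ attains the minimum defining $f(x)$, then $r(y)\le r(x)$ implies $f(y)\le f(x)$. So every lower set of $f$ lies in $\mathcal U$.

Take the lower sets of $f$ from smallest to largest, and write each as a finite union of lower sets of members of $\mathcal R$. Go through these sets in turn, listing the new points of each in increasing order of its ranking function. The resulting linear order refines $f$, and all its initial segments lie in $\mathcal U$. It is therefore induced by some $\tilde f\in\mathcal R$, which we output.

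In the notation of Appendix D,

$$\mathbb E\,\ell_{\tilde f}(x,Y)\le\Pr[g(Z_{n+1})\le g(z)].$$

This holds also when $Y=x$, since the conditional probability on the right is then at least $\frac12$. Applying (9) with $t=M+1$ bounds the expected loss by $sL^*+s/(n+1)$. Theorem 1 excludes any smaller factor. ∎
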